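# Accelerated rates for the viscosity projection method

Claude

*Autonomous unpublished manuscript*

**Abstract**

The viscosity projection method of Dong and He projects the anchor onto a half-space before averaging. We ask whether this discontinuous step preserves the $O(1/n)$ residual rate of Halpern's iteration, and show that it does. Let $T$ be a firmly nonexpansive mapping on a Hilbert space with a fixed point, and let $S=(1-w)I+wT$, $w\in(0,1]$. With the constant anchor $x_0$, the weights $1/(n+2)$ and $D=\operatorname{dist}(x_0,\operatorname{Fix}(T))>0$, we prove

$$\|x_n-Tx_n\|\le\frac{(1+\sqrt{w/2})\,D}{wn+1}.$$

For large $n$, this is below the worst case of every scheme that only applies $S$ and forms convex combinations. In the same setting, we over-relax the projection by a factor $\lambda\in[1,2]$. As $w\to0$, the best constant $C$ in $\|x_n-Tx_n\|\le CD/(n+1)$ is asymptotic to $(2-\lambda)/w$ if $\lambda<2$, and has exact order $1/(w\ln(1/w))$ if $\lambda=2$. Halpern's iteration for $S$ needs $C\ge1/w$ on every problem. For $\lambda=1$, we also obtain a rate for general contractions and slowly decreasing weights.

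*Key Words:* Viscosity projection method, Halpern iteration, Firmly nonexpansive mapping, Relaxed projection, Worst-case residual.

*2020 Mathematics Subject Classification:* Primary 47J26; Secondary 47H09, 65J15.

## 1 Introduction and preliminaries

Throughout, $H$ is a real Hilbert space and $T:H\to H$ is firmly nonexpansive with $\operatorname{Fix}(T)\ne\emptyset$. This means that $A:=I-T$ satisfies

$$\langle Ax-Ay,x-y\rangle\ge\|Ax-Ay\|^2\quad\forall x,y\in H,\tag{1}$$

or equivalently that $2T-I$ is nonexpansive. Put $H(x,y)=\{z\in H:\langle z-y,x-y\rangle\le0\}$. Then $\operatorname{Fix}(T)\subset H(x,Tx)$ for all $x$, so $T$ belongs to the class $\mathfrak T$ of [1]. We fix $w\in(0,1]$ and set $S=(1-w)I+wT=I-wA$.

Given a contraction $f:H\to H$ with constant $q\in[0,1)$ and weights $\{\alpha_n\}\subset(0,1)$, the viscosity method [14, 13] is

$$y_{n+1}=\alpha_nf(y_n)+(1-\alpha_n)Sy_n.\tag{2}$$

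For constant $f$ it is Halpern's iteration [9]. By the *standard setting* we mean

$$f\equiv u,\qquad\text{initial point }u,\qquad\alpha_n=\frac1{n+2},\qquad D:=\operatorname{dist}(u,\operatorname{Fix}(T))>0.$$

Sabach and Shtern [16] showed that (2) has residual $O(1/n)$ for suitable weights. In the standard setting, with $2T-I$ in place of $S$, Lieder [12] proved $\|y_n-Ty_n\|\le D/(n+1)$, and Park and Ryu [15] showed that this bound is minimax optimal. Later work treats adaptive weights [11] and general initial points [10]. A recent inertial variant [18] has residual $o(1/n)$ for each individual mapping.

We study the method

$$x_{n+1}=\alpha_nR_nf(x_n)+(1-\alpha_n)Sx_n,\qquad R_n=I+\lambda\,(P_{H(x_n,Sx_n)}-I),\tag{3}$$

where $P$ denotes the metric projection and $\lambda\in[1,2]$. For $\lambda=2$ the anchor is reflected. For $\lambda=1$ and $w<1$, (3) is the viscosity projection method of Dong and He [6]. They proved that it converges strongly and is *locally faster* than (2): from a common point, its next iterate is at least as close to every fixed point. They left a global comparison open.

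Related half-space steps occur in outer approximation methods [7, 8], where relaxed projections are already used and convergence is proved without rates. They also occur in dynamic barrier gradient descent, whose analysis in [3] relies on an objective function.

Our question is whether the projection preserves the $O(1/n)$ residual rate and, if so, how much it can improve the constant. We know of no earlier residual rate for (3). Being locally faster is not enough, as Example 4.3 shows. Nor do the proofs for (2) apply, since they use the nonexpansiveness of the iteration map. For $H=\mathbb R$, $T=0$, $f\equiv1$ and $\lambda=1$, the map $x_n\mapsto x_{n+1}$ has a jump of size $\alpha_n$ at the fixed point.

Let $C_\lambda(w)$ be the supremum of $(n+1)\|x_n-Tx_n\|/D$ over all $n\ge0$ and all $H,T,u$ in the standard setting. Theorems 2.1 and 2.2 and Example 4.1 give $1\le wC_1(w)\le1+\sqrt{w/2}$ for all $w\in(0,1]$ and, as $w\to0$,

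$$wC_\lambda(w)\to2-\lambda\quad(1\le\lambda<2),\qquad\frac{1+o(1)}{\ln(1/w)}\le wC_2(w)\le\frac{2+o(1)}{\ln(1/w)}.\tag{4}$$

These bounds do not improve the minimax bound $D/(n+1)$, which is attained by using $2T-I$. The method (3) uses only $S$ and needs no knowledge of $w$. This is the situation when $S=I-\eta B$ and $\eta$ is a cautious lower estimate of the cocoercivity constant of $B$. Our comparisons are with averaging schemes for $S$ and with Halpern's iteration for $S$ or $2S-I$. They do not cover methods that search for a step size, such as [5].

We write $a^+=\max\{a,0\}$ and $a^-=\max\{-a,0\}$. The following facts are standard.

**Lemma 1.1.** (See [2].) *Let $x\in H$, $p\in\operatorname{Fix}(T)$ and $e=Ax/\|Ax\|$, with $e=0$ if $Ax=0$.*

(i) *$P_{H(x,Sx)}z=z-\langle z-Sx,e\rangle^+e$ for all $z\in H$.*

(ii) *$\langle e,x-p\rangle\ge\|Ax\|$. Hence $\langle e,Sx-p\rangle\ge0$ and $p\in H(x,Sx)$.*

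(iii) *$A$, $S$ and $I+\lambda(P_{H(x,Sx)}-I)$ are nonexpansive. In particular, $\|ASx\|\le\|Ax\|$.*

(iv) *If $z_n\rightharpoonup z$ and $Az_n\to0$, then $z\in\operatorname{Fix}(T)$.*

## 2 Main results

Let $\{x_n\}$ be generated by (3). Write $Ax_n=\rho_ne_n$, where $\rho_n=\|Ax_n\|$ and $e_n=0$ if $\rho_n=0$. Put $u_n=f(x_n)$ and

$$h_n=\langle e_n,u_n-x_n\rangle,\qquad g_n=\langle e_n,u_n-Sx_n\rangle=h_n+w\rho_n.$$

By Lemma 1.1 (i),

$$x_{n+1}=\alpha_nu_n+(1-\alpha_n)Sx_n-\alpha_n\lambda g_n^+e_n=R_n\big(\alpha_nu_n+(1-\alpha_n)Sx_n\big).\tag{5}$$

**Lemma 2.1.** *The sequence $\{x_n\}$ is bounded, and for every $p\in\operatorname{Fix}(T)$,*

$$\|x_{n+1}-p\|\le\|\alpha_nu_n+(1-\alpha_n)Sx_n-p\|,\tag{6}$$

$$\rho_{n+1}-\rho_n\le\|x_{n+1}-Sx_n\|\le\alpha_n\|u_n-Sx_n\|.\tag{7}$$

*In the standard setting, with $p=P_{\operatorname{Fix}(T)}u$, we have*

$$\rho_n\le D,\quad\|u-Sx_n\|\le2D,\quad-2D\le h_n\le D-\rho_n,\quad h_n\le g_n\le\langle e_n,u-p\rangle,\tag{8}$$

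*and $\rho_n\to0$ implies $x_n\to p$.*

*Proof.* The mapping $R_n$ is nonexpansive and fixes $p$ and $Sx_n$. Together with (5) and Lemma 1.1 (iii), this gives (6) and (7). From (6), induction yields

$$\|x_n-p\|\le\max\{\|x_0-p\|,\ \|f(p)-p\|/(1-q)\}.$$

In the standard setting this bound is $D$, and (8) follows from Lemma 1.1 (ii).

Squaring (6) in that setting gives $\|x_{n+1}-p\|^2\le(1-\alpha_n)\|x_n-p\|^2+\alpha_n\delta_n$, where

$$\delta_n=\alpha_nD^2+2(1-\alpha_n)\langle u-p,Sx_n-p\rangle.$$

Thus $(n+1)\|x_n-p\|^2\le D^2+\sum_{j<n}\delta_j$. If $\rho_n\to0$, all weak cluster points of $\{Sx_n\}$ are fixed points by Lemma 1.1 (iv). Then $\limsup\delta_n\le0$, so $x_n\to p$. ∎

Set $t_n=1/\alpha_n-1$ and

$$s_n=t_n\rho_n,\qquad k_n=\langle e_n,u_n-x_{n+1}\rangle,\qquad m_n=ws_n+\lambda g_n^+,$$

$$s_n'=t_n\rho_{n+1},\qquad k_n'=\langle e_{n+1},u_n-x_{n+1}\rangle,\qquad c_n=\langle e_n,e_{n+1}\rangle.$$

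We drop the index when discussing a single step. As in the analyses of Halpern's iteration in [5, 11, 12], we start by applying (1) to consecutive iterates.

**Lemma 2.2.** *At every step, $k=(1-\alpha)g+\alpha\lambda g^+$ and*

$$s'k'\ge sk+m(s'-s)+(s'-s)^2+(2s-m)s'(1-c).\tag{9}$$

*Proof.* From (5),

$$u_n-x_{n+1}=(1-\alpha)(u_n-Sx_n)+\alpha\lambda g^+e_n,\qquad t(x_{n+1}-x_n)=u_n-x_{n+1}-me_n.$$

The first identity gives $k$. Apply (1) to $x_{n+1},x_n$, multiply by $t^2$ and use the second identity. We get

$$s'k'-sk-m(s'c-s)\ge s'^2+s^2-2ss'c,$$

which rearranges to (9). ∎

Call the step *short* if $m\le2s$ and *long* otherwise. When $s>0$, (5) is a viscosity step for $I-(m/s)A$. So the long steps are those in which the relaxation $m/s$ leaves the range that guarantees nonexpansiveness. For $\lambda=1$, both kinds of step are controlled by the function

$$\Omega(s,h)=\big((ws-h^+)^+\big)^2+2ws\,h^-,\qquad s\ge0,\ h\in\mathbb R.$$

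**Lemma 2.3.** *Let $\lambda=1$.*

(i) *At a short step, $\Omega(s',k')\le\Omega(s,k)$.*

(ii) *At a long step in the standard setting, $\Omega(s',k')\le\dfrac{w}{4-w}D^2$.*

*Proof.* Since $\Omega(0,\cdot)=0$, we may assume $s'>0$. Lemma 2.2 gives $k^+=g^+$, so $m=ws+k^+$.

(i) Drop the last term of (9) and replace $(s'-s)^2$ by the smaller quantity $w(s'-s)^2$. This yields

$$s'(ws'-k')\le s'(ws-k^+)+sk^-.\tag{10}$$

If $k\ge0$, then $ws'-k'\le ws-k$, and hence $\Omega(s',k')\le((ws'-k')^+)^2\le\Omega(s,k)$.

Let $k<0$ and put $\omega=ws'-(k')^+$. Then $\Omega(s,k)=w^2s^2+2wsk^-$, and (10) reads

$$s'(\omega-ws)\le sk^--s'(k')^-.$$

If $k'>0$ and $\omega\le ws$, then $\Omega(s',k')\le w^2s^2$ and we are done. Otherwise $\omega=ws'$ or $ws<\omega\le ws'$. In both cases $\omega>0$ and

$$\omega^2-w^2s^2\le2\omega(\omega-ws)\le2ws'(\omega-ws)\le2wsk^--2ws'(k')^-,$$

which is the assertion.

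(ii) Here $k=g>0$ and $0<m-2s\le g$. The right side of (9) equals $s'^2+(1-w)s^2+(m-2s)s'c$. Therefore

$$k'\ge s'+(m-2s)c.$$

If $c\ge0$, then $k'\ge ws'$ and $\Omega(s',k')=0$.

If $c<0$, then $s'\le k'-cg$. Since $k'=h_{n+1}$ and $e_{n+1}-2ce_n$ is a unit vector, (8) gives

$$k'-2cg\le\langle e_{n+1}-2ce_n,\,u-p\rangle\le D.$$

Consequently $2s'\le k'+D$. For $k'\le0$ we obtain

$$\Omega(s',k')\le w^2s'^2+2ws'(D-2s')\le\frac{w}{4-w}D^2.$$

For $k'>0$ we obtain $ws'-k'\le wD/2$, which suffices because $w^2/4\le w/(4-w)$. ∎

**Theorem 2.1.** *Let $\lambda=1$ and $w\in(0,1]$. In the standard setting, the sequence generated by (3) converges strongly to $P_{\operatorname{Fix}(T)}u$ and*

$$\|x_n-Tx_n\|\le\frac{(1+\sqrt{w/2})\,D}{wn+1}\qquad\text{for all }n\ge0.\tag{11}$$

*Proof.* Put $\Omega_n=\Omega(n\rho_n,h_n)$. Since $t_n=n+1$, we have $\Omega_{n+1}=\Omega(s_n',k_n')$ and $ws_n-g_n=wn\rho_n-h_n$. We first check that

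$$\Omega(s_n,k_n)\le\frac{(n+1)^2}{n(n+2)}\,\Omega_n,\qquad n\ge1.\tag{12}$$

*Case 1: $h_n\ge0$.* Then $k_n=g_n$ and $\Omega(s_n,k_n)=\Omega_n$.

*Case 2: $h_n<0\le g_n$.* Then $\Omega(s_n,k_n)=\Omega_n+h_n^2$. Moreover $|h_n|\le w\rho_n$, so $\Omega_n\ge n(n+2)h_n^2$.

*Case 3: $g_n<0$.* Then $k_n^-=\frac{n+1}{n+2}(|h_n|-w\rho_n)$, and

$$\Omega(s_n,k_n)=\frac{(n+1)^2}{n+2}\big(nw^2\rho_n^2+2w\rho_n|h_n|\big)=\frac{(n+1)^2}{n(n+2)}\,\Omega_n.$$

This proves (12). At step $0$ we have $k_0=g_0=ws_0$ and $m_0=2ws_0$. That step is short, and Lemma 2.3 (i) gives $\Omega_1=0$.

Let $E_n=\frac{n+1}{n}\Omega_n$ for $n\ge1$. If step $n$ is short, Lemma 2.3 (i) and (12) give $E_{n+1}\le E_n$. If it is long, Lemma 2.3 (ii) gives

$$E_{n+1}\le\frac32\cdot\frac{w}{4-w}D^2\le\frac w2D^2.$$

Hence $\Omega_n\le wD^2/2$ for all $n$. By (8),

$$wn\rho_n\le h_n^++\sqrt{w/2}\,D\le D-\rho_n+\sqrt{w/2}\,D,$$

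which is (11). Strong convergence follows from Lemma 2.1. ∎

We now over-relax the projection.

**Theorem 2.2.** *Let $\lambda\in[1,2]$, $0<w\le1/16$ and $b=32\sqrt w$. In the standard setting, the sequence generated by (3) converges strongly to $P_{\operatorname{Fix}(T)}u$. For every $n$, the number $X=w(n+1)\|x_n-Tx_n\|/D$ satisfies*

$$X\le b\qquad\text{or}\qquad X\int_{b/X}^1z^{1-\lambda}\,dz\le1.\tag{13}$$

*Consequently,*

$$wC_\lambda(w)\le2-\lambda+b^{2-\lambda}(1+b)^{\lambda-1}\quad(\lambda<2),\qquad wC_2(w)\le\frac{2+o(1)}{\ln(1/w)}\quad(w\to0).\tag{14}$$

*Proof.* By scaling, assume $D=1$. Here $s_n=(n+1)\rho_n$. Put $Q_n=s_nh_n$. From (7) and (8),

$$-2s_n\le Q_n\le s_n,\qquad s_{n+1}\le s_n+3,\qquad m_n\le ws_n+2.\tag{15}$$

Write $\Delta=s_{n+1}-s_n$. Lemma 2.2 and the definitions give

$$\frac{s_n'k_n'}{1-\alpha_n}=Q_{n+1},\qquad\frac{s_nk_n}{1-\alpha_n}=Q_n+\rho_nm_n,\qquad\frac{s_n'-s_n}{1-\alpha_n}=\Delta-\rho_n.$$

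Divide (9) by $1-\alpha_n\ge1/2$. At a short step we obtain

$$Q_{n+1}\ge Q_n+m_n\Delta+\tfrac12(\Delta-\rho_n)^2.\tag{16}$$

*Step 1. Comparison curves.* The slope $m_n$ in (16) is close to $ws_n+\lambda Q_n^+/s_n$, so we use the integral curves of this slope field. For $a>0$, define

$$\Psi_a(s)=\begin{cases}\dfrac w2(s^2-a^2),&0\le s\le a,\\[2mm] ws^2\displaystyle\int_{a/s}^1z^{1-\lambda}\,dz,&s\ge a.\end{cases}$$

This function is continuously differentiable, and for $s>0$,

$$\Psi_a'(s)=ws+\lambda\frac{\Psi_a(s)^+}{s},\qquad\frac{\partial\Psi_a(s)}{\partial a}=-wa\max\{1,s/a\}^\lambda\le-ws.\tag{17}$$

For $s<a$ we have $\Psi_a''(s)=w$. For $s>a$, the bounds $1\le z^{1-\lambda}\le1/z$ on $(0,1]$ give

$$\Psi_a(s)\ge ws(s-a),\qquad\Psi_a''(s)=(1+\lambda)w+\lambda(\lambda-1)\frac{\Psi_a(s)}{s^2}\le3w+2w\ln\frac sa.\tag{18}$$

Put $L=3+\ln(1/w)$. Since $w\le1/16$, we have $wL\le1/2$ and $Lw^{1/4}\le3$. Define

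$$a_0=\frac6{\sqrt w},\qquad a_{n+1}=a_n+\frac{L\rho_n}{n+1}.$$

*Step 2. We show that $Q_n\ge\Psi_{a_n}(s_n)$ for all $n$.* Whenever $s_n\le7$, this holds because

$$Q_n\ge-14>\tfrac{49}{32}-18\ge\Psi_{a_n}(s_n).$$

In particular it holds for $n=0$. By (15) and (18), its validity at an index $n$ implies

$$s_n\le a_n+1/w.\tag{19}$$

Assume that it holds at $n$ and that $s_{n+1}>7$. Write $\Psi=\Psi_{a_n}$, $s=s_n$, $\rho=\rho_n$ and $m=m_n$. By (15), $s>4$ and the step is short. By (19),

$$\frac{s+3}{a_n}\le1+\frac1{6\sqrt w}+\frac{\sqrt w}2\le\frac1{\sqrt w}.$$

Thus $\Psi''\le wL$ on $[0,s+3]\setminus\{a_n\}$.

Let $\varepsilon=Q_n^+-\Psi(s)^+$. Since $m=ws+\lambda(Q_n/s+w\rho)^+$, we have

$$0\le\varepsilon\le\min\{Q_n-\Psi(s),\,s\},\qquad0\le m-\Psi'(s)\le2\varepsilon/s+2w\rho.$$

Taylor's formula and (16) give

$$G:=Q_{n+1}-\Psi(s_{n+1})\ge\varepsilon+(m-\Psi'(s))\Delta+\tfrac12(\Delta-\rho)^2-\tfrac12wL\Delta^2.$$

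If $\Delta\le0$, we use $2\varepsilon|\Delta|/s\le\varepsilon+\varepsilon\Delta^2/s^2\le\varepsilon+\Delta^2/4$ to get

$$G\ge-\tfrac12\Delta^2-2w\rho|\Delta|+\tfrac12(|\Delta|+\rho)^2\ge0.$$

This suffices, since $\Psi_{a_{n+1}}\le\Psi$.

If $\Delta>0$, we use $\Delta^2\le2(\Delta-\rho)^2+2\rho^2$ to get $G\ge-wL\rho^2$. In this case $s_{n+1}>(n+1)\rho$, so (17) gives

$$\Psi_{a_{n+1}}(s_{n+1})\le\Psi(s_{n+1})-ws_{n+1}\frac{L\rho}{n+1}\le\Psi(s_{n+1})-wL\rho^2\le Q_{n+1}.$$

The induction is complete.

*Step 3. We show that $a_n\le32/\sqrt w$ for all $n$.* Suppose this holds up to index $n$. Then (19) gives $s_j\le9/w$ for $j\le n$. As $\rho_j\le1$,

$$\rho_j\le\rho_j^{1/4}\le\sqrt3\,w^{-1/4}(j+1)^{-1/4}.$$

Using $\sum_{j\ge1}j^{-5/4}\le5$, we find

$$a_{n+1}\le\frac6{\sqrt w}+5\sqrt3\,Lw^{-1/4}\le\frac{6+15\sqrt3}{\sqrt w}<\frac{32}{\sqrt w}.$$

*Step 4. Conclusion.* Steps 2 and 3 give $\Psi_{32/\sqrt w}(s_n)\le Q_n\le s_n$, and hence (13). In particular $X\le1+b$, so $\rho_n\to0$ and Lemma 2.1 yields strong convergence.

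For $\lambda<2$, either alternative in (13) implies $X\le2-\lambda+b^{2-\lambda}X^{\lambda-1}$. This gives the first bound in (14).

For $\lambda=2$, put $\ell=\ln(1/w)$. If $X>\max\{b,1/\ell\}$, then

$$1\ge X\ln(X/b)\ge X\big(\ell/2-\ln(32\ell)\big).$$

Since $b=o(1/\ell)$, the second bound follows. ∎

Next we allow a general contraction and an arbitrary initial point. The proof examines the indices at which an energy increases, a device borrowed from Maingé [13].

**Theorem 2.3.** *Let $\lambda=1$, $w\in(0,1]$ and $x_0\in H$, and let $f$ be a contraction with constant $q$. Assume*

$$\alpha_n\to0,\qquad\limsup_{n\to\infty}\Big(\frac1{\alpha_{n+1}}-\frac1{\alpha_n}\Big)<1-q.\tag{20}$$

*Then the sequence generated by (3) satisfies $\|x_n-Tx_n\|=O(\alpha_n)$.*

*Proof.* Choose $0<\theta<\theta_1<\theta_2<1-q$ such that $t_{n+1}\le t_n+\theta$ for large $n$. Let $M$ bound $\|u_n-x_n\|$, $\|u_n-Sx_n\|$ and $\|u_n-x_{n+1}\|$. The energy $V_n=\Omega(s_n,k_n)$ satisfies $|\sqrt{V_n}-ws_n|\le M$.

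We must show that $\{s_n\}$ is bounded. If it is not, there is a sequence of indices along which $V_{n+1}>V_n$ and $V_{n+1}\to\infty$. From now on $n$ is a large index in this sequence. Then $s_{n+1}\to\infty$, and with (7) we have

$$s_n-2M/w\le s_{n+1}\le(1+\theta/t_n)s_n',\qquad s_n'\le s_n+M.$$

It follows that $s_n\to\infty$, that $\rho_{n+1}/\rho_n=s_n'/s_n\to1$, and that $\alpha_n/\rho_n\le1/s_n\to0$. Since $m_n\le ws_n+M$, step $n$ is short. Also,

$$s_{n+1}\le s_n'+\theta\rho_{n+1}\le s_n'+\theta_1\rho_n.$$

By (5), $x_{n+2}\in H(x_{n+1},Sx_{n+1})$. Together with (7), this gives

$$\begin{aligned}k_{n+1}-k_n'&=\langle e_{n+1},x_{n+1}-x_{n+2}\rangle+\langle e_{n+1},u_{n+1}-u_n\rangle\\&\ge w\rho_{n+1}-q(w\rho_n+\alpha_nM)\ \ge\ \theta_2w\rho_n.\end{aligned}$$

The function $\Omega(s,h)$ is nondecreasing in $s$ and nonincreasing in $h$. Where $ws>h^+$, its derivative in the direction $(\theta_1,\theta_2w)$ is

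$$2w\big[\theta_1(ws-h)-\theta_2(ws-h^+)\big].$$

This is negative when $h$ is bounded and $s$ is large. As $\{\rho_n\}$ is bounded, Lemma 2.3 (i) now gives

$$V_{n+1}\le\Omega(s_n'+\theta_1\rho_n,\ k_n'+\theta_2w\rho_n)\le\Omega(s_n',k_n')\le V_n,$$

a contradiction. ∎

**Remark 2.1.** Condition (20) holds for $\alpha_n=\tau/(n+\tau+1)$ with $\tau>1/(1-q)$, and the rate is then $O(1/n)$. It also holds for $\alpha_n=(n+2)^{-r}$ with $0<r<1$.

## 3 Deduced results

We first restate the rates for a nonexpansive mapping, which is the case treated in [6, Theorem 3.3].

**Theorem 3.1.** *Let $U:H\to H$ be nonexpansive with a fixed point, let $V=(1-\gamma)I+\gamma U$ with $\gamma\in(0,\frac12]$, and let $f$ be a contraction with constant $q$. Define*

$$x_{n+1}=\alpha_nP_{H(x_n,Vx_n)}f(x_n)+(1-\alpha_n)Vx_n.$$

*Under (20), $\|x_n-Ux_n\|=O(\alpha_n)$. If instead $f\equiv x_0$ and $\alpha_n=1/(n+2)$, then*

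$$\|x_n-Ux_n\|\le\frac{2(1+\sqrt\gamma)}{2\gamma n+1}\operatorname{dist}(x_0,\operatorname{Fix}(U)).$$

*Proof.* Apply Theorems 2.3 and 2.1 with $T=(I+U)/2$ and $w=2\gamma$. In the second assertion, the sequence is constant if $x_0\in\operatorname{Fix}(U)$. ∎

The next theorem compares (3) with Halpern's iteration on each individual problem.

**Theorem 3.2.** *In the standard setting, let $\{x_n\}$ be generated by (3). Let $\nu\in(0,2]$, $y_0=u$ and $y_{n+1}=\alpha_nu+(1-\alpha_n)(I-\nu A)y_n$. Then*

$$\limsup_{n\to\infty}\,(n+1)\|y_n-Ty_n\|\ge D/\nu,$$

*and therefore*

$$\sup_{n\ge0}\,(n+1)\|x_n-Tx_n\|\le\nu\,C_\lambda(w)\,\limsup_{n\to\infty}\,(n+1)\|y_n-Ty_n\|.\tag{21}$$

*Proof.* Induction gives $(n+1)(u-y_n)=\nu\sum_{j<n}(j+1)Ay_j$. The mapping $I-\nu A$ is nonexpansive, so $y_n\to P_{\operatorname{Fix}(T)}u$ by Wittmann's theorem [17]. Hence

$$\liminf_{n\to\infty}\frac1n\sum_{j<n}(j+1)\|Ay_j\|\ge D/\nu.$$

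Both assertions follow. ∎

**Remark 3.1.** The choice $\nu=w$ is the viscosity method (2). By (14), the factor $\nu C_\lambda(w)$ in (21) is then less than $1$ for each $\lambda>1$ once $w$ is small enough. The choice $\nu=2w$ is Halpern's iteration for $2S-I$, which is minimax optimal if one knows only that $S$ is firmly nonexpansive [15]. In that case the factor is less than $1$ for $\lambda>3/2$ and small $w$. For $\lambda=2$, both factors are $O(1/\ln(1/w))$, uniformly in $T$ and $u$.

The same argument gives a rate for the outer approximation method of [8] with a single firmly nonexpansive mapping and unrelaxed projections. That method is the case $w=1$, $f=I-\mu F$ below, where $F$ is strongly monotone and Lipschitz and $\mu>0$ is small.

**Theorem 3.3.** *Let $f$ be a contraction with constant $q$, let $w\in(0,1]$, and assume (20). For any $x_0\in H$, the sequence*

$$x_{n+1}=P_{H(x_n,Sx_n)}\big(\alpha_nf(x_n)+(1-\alpha_n)x_n\big)$$

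*satisfies $\|x_n-Tx_n\|=O(\alpha_n)$.*

*Proof.* We keep the notation of Section 2. Boundedness follows as in Lemma 2.1. Since $Sx_n=P_{H(x_n,Sx_n)}x_n$, inequality (7) holds with $\alpha_n\|u_n-x_n\|$ on the right. Also $x_{n+1}\in H(x_n,Sx_n)$.

When $s_n$ is large, $ws_n+g_n>0$, and Lemma 1.1 (i) gives

$$x_{n+1}=\alpha_nu_n+(1-\alpha_n)Sx_n-\alpha_ng_ne_n.$$

The proof of Lemma 2.2 then yields (9) with $k=g$ and $m=ws+g\le2s$. As in (10), we obtain $ws'-k'\le ws-k$ whenever $s'>0$.

Now repeat the proof of Theorem 2.3 with $ws-h$ in place of $\Omega(s,h)$. The energy $V_n=ws_n-k_n$ satisfies $|V_n-ws_n|\le M$, and the directional derivative is $w(\theta_1-\theta_2)<0$. The same contradiction results. ∎

## 4 Test examples

The first example gives the lower bounds in (4).

**Example 4.1.** Let $H=\mathbb R$, $u=1$ and $A=P_{[-\delta,\delta]}$ with $0<\delta\le1$. Then $T=I-A$ is firmly nonexpansive, $\operatorname{Fix}(T)=\{0\}$ and $D=1$. In the standard setting, as long as the preceding iterates are at least $\delta$, (5) gives $x_j=1-w\delta\beta_j$, where

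$$\beta_0=0,\qquad\beta_{j+1}=\frac{j+1+\lambda}{j+2}\,(\beta_j+1).$$

The sequence $\{\beta_j\}$ increases. Given $n$, choose $\delta=1/(1+w\beta_n)$. Then $x_j\ge\delta$ for all $j\le n$, and

$$|x_n-Tx_n|=\frac1{1+w\beta_n}.$$

For $\lambda=1$ we have $\beta_n=n$. So (11) is sharp up to the factor $1+\sqrt{w/2}$, for every $n$ and $w$.

For $\lambda<2$, induction gives $\beta_n\le(n+\lambda)/(2-\lambda)$. Letting $n\to\infty$, we get $wC_\lambda(w)\ge2-\lambda$.

For $\lambda=2$ we have $\beta_n=(n+2)\sum_{j=2}^{n+1}1/j\le(n+2)\ln(n+1)$. Taking $n=\lceil1/w\rceil$, we get $wC_2(w)\ge(1+o(1))/\ln(1/w)$.

The second example shows that no choice of weights in Halpern's iteration for $S$ reproduces the gain in Theorem 2.1. It adapts the shift constructions used for lower bounds in [15, 4].

**Example 4.2.** Consider any sequence with $y_0=u$ and

$$y_{j+1}\in\operatorname{conv}\{y_0,\dots,y_j,Sy_0,\dots,Sy_j\}.$$

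The coefficients may depend on the mapping, on the iterates and on the final index $n\ge1$. Let $N=\lceil wn/2+n^{2/3}\rceil$, $H=\mathbb R^N$ and

$$U(\xi_1,\dots,\xi_N)=(-\xi_N,\xi_1,\dots,\xi_{N-1}),\qquad T=\frac{I+U}2,\qquad u=\frac{(1,\dots,1)}{\sqrt N}.$$

Then $\operatorname{Fix}(T)=\{0\}$, $D=1$ and $Au=N^{-1/2}(1,0,\dots,0)$. Thus $\langle U^iAu,u\rangle=\pm1/N$, with the plus sign for $0\le i<N$.

Since $S=(1-\frac w2)I+\frac w2U$, the operator $S^j$ is the expectation of $U^{B_j}$, where $B_j$ is binomial with parameters $j$ and $w/2$. For $j\le n$, Chebyshev's inequality gives $\Pr(B_j\ge N)\le n^{-1/3}/4$. By linearity, $y_n\in\operatorname{conv}\{S^ju:0\le j\le n\}$. Hence

$$\|y_n-Ty_n\|\ge\langle Ay_n,u\rangle\ge\frac{1-n^{-1/3}/2}{N}=\frac{2-o(1)}{wn}\qquad(n\to\infty).$$

So, for each $w\in(0,1]$, the ratio of the bound (11) to the worst case of any such scheme has upper limit at most $(1+\sqrt{w/2})/2<1$.

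The last example shows that the local comparison (6) alone does not imply an $O(1/n)$ worst-case bound.

**Example 4.3.** Fix $n\ge1$. Regard $\mathbb C$ as a real Hilbert space, and let $u=1$ and $Tz=\frac12(1+e^{i\varphi})z$ with $\varphi=n^{-1/2}$. Define $z_0=1$ and

$$z_{j+1}=|\alpha_ju+(1-\alpha_j)Sz_j|.$$

The only fixed point is $0$, so (6) holds with equality. We have $z_j\in[0,1]$, and taking real parts gives $z_{j+1}\ge(1-w\varphi^2/4)z_j$. Therefore $z_n\ge3/4$, and

$$|z_n-Tz_n|=z_n\sin(\varphi/2)\ge\frac1{5\sqrt n}.$$

**Remark 4.1.** Two constants remain undetermined: the exact value of $C_1(w)$ for fixed $w$, and the leading constant for $\lambda=2$, which (4) places between $1$ and $2$. The constant $32$ in Theorem 2.2 has not been optimized, and that theorem improves on Theorem 2.1 only for very small $w$.

## References

[1] H.H. Bauschke, P.L. Combettes, A weak-to-strong convergence principle for Fejér-monotone methods in Hilbert spaces, Math. Oper. Res. 26 (2001) 248–264.

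[2] H.H. Bauschke, P.L. Combettes, Convex Analysis and Monotone Operator Theory in Hilbert Spaces, 2nd ed., Springer, 2017.

[3] J. Cao, R. Jiang, E. Yazdandoost Hamedani, A. Mokhtari, On the complexity of finding stationary points in nonconvex simple bilevel optimization, arXiv:2507.23155 (2025).

[4] J.P. Contreras, R. Cominetti, Optimal error bounds for non-expansive fixed-point iterations in normed spaces, Math. Program. 199 (2023) 343–374.

[5] J. Diakonikolas, Halpern iteration for near-optimal and parameter-free monotone inclusion and strong solutions to variational inequalities, Proc. Mach. Learn. Res. 125 (2020) 1428–1451.

[6] Q.L. Dong, S. He, A viscosity projection method for class $\mathfrak T$ mappings, An. Şt. Univ. Ovidius Constanţa 21 (2) (2013) 95–109.

[7] M. Fukushima, A relaxed projection method for variational inequalities, Math. Program. 35 (1986) 58–70.

[8] A. Gibali, S. Reich, R. Zalas, Outer approximation methods for solving variational inequalities in Hilbert space, Optimization 66 (2017) 417–437.

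[9] B. Halpern, Fixed points of nonexpanding maps, Bull. Amer. Math. Soc. 73 (1967) 957–961.

[10] J. He, Q.L. Dong, Convergence rate of the Halpern iterations with possibly distinct anchor and initial guess, arXiv:2606.05630 (2026).

[11] S. He, H.K. Xu, Q.L. Dong, N. Mei, Convergence analysis of the Halpern iteration with adaptive anchoring parameters, Math. Comp. 93 (2024) 327–345.

[12] F. Lieder, On the convergence rate of the Halpern-iteration, Optim. Lett. 15 (2021) 405–418.

[13] P.E. Maingé, The viscosity approximation process for quasi-nonexpansive mappings in Hilbert spaces, Comput. Math. Appl. 59 (2010) 74–79.

[14] A. Moudafi, Viscosity approximation methods for fixed-points problems, J. Math. Anal. Appl. 241 (2000) 46–55.

[15] J. Park, E.K. Ryu, Exact optimal accelerated complexity for fixed-point iterations, Proc. Mach. Learn. Res. 162 (2022).

[16] S. Sabach, S. Shtern, A first order method for solving convex bilevel optimization problems, SIAM J. Optim. 27 (2017) 640–660.

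[17] R. Wittmann, Approximation of fixed points of nonexpansive mappings, Arch. Math. 58 (1992) 486–491.

[18] S. Zhang, X. Zhou, J. Zhang, SAHM: Second-order accelerated Halpern-type method with $o(1/k)$ fixed-point residual rate, arXiv:2611.37074 (2026).
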